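# Sub-optimality bounds for certainty equivalent policies with hysteresis: paying for estimation error once per switch

Claude

*Autonomous unpublished manuscript*

**Abstract.** A certainty equivalent policy feeds a state estimate to the optimal policy of the fully observed model. Bozkurt, Mahajan, Nayyar, and Ouyang bounded its sub-optimality by a sum containing the estimation error of every time step. Under the same smoothness assumption, we extend their theorem to certainty equivalent policies with hysteresis, for which the error is paid only when the optimal action changes. For Lipschitz models with errors at most $r$, their bound $2Lr(2T-1)$ becomes $2Lr(2N+1)$, where $T$ is the horizon and $N$ is the expected number of action changes of an optimal state-feedback policy. As $T\to\infty$, no policy that acts on the estimates has a smaller worst-case gap. For general error distributions, the bound is optimal within a factor of two. For sampled controlled diffusions, we obtain bounds that are uniform in the sampling period.

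## I. Introduction

A partially observable Markov decision process (POMDP) can be solved by dynamic programming over beliefs [2], but the problem is intractable in general [3]. A common substitute is to solve the fully observed Markov decision process (MDP) and evaluate its optimal policy at an estimate of the state. This gives a *certainty equivalent* policy.

Bozkurt, Mahajan, Nayyar, and Ouyang [1, Theorem 2] used approximate information states [4] to bound the sub-optimality of such policies, for arbitrary estimators and state abstractions. Suppose that the estimation error is at most $r$ and that the usual recursive estimates of the Lipschitz constants of the MDP value functions are at most $L$. Their bound over horizon $T$ is then

$$2Lr\,\bigl(2(T-1)+1\bigr). \tag{1}$$

A revised version of [1] uses history-dependent errors, but still adds them over time. Growth with $T$ is a property of the policy itself. Maynard-Zhang et al. [5] exhibit a gap of order $T$ under bilinear observations, and we give a simple example below.

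In this paper, we remove this growth by a small change to the policy. We plan as if each change of action cost $2k$. We then abandon the current action as soon as its estimated disadvantage reaches $k$, which is *half* of that cost. For $k=0$ this is the policy of [1]. For $k=2Lr$ its sub-optimality is at most

$$2Lr\,(2N+1), \tag{2}$$

where $N\le T-1$ is the expected number of action changes of an optimal MDP policy. No action gap, curvature, or mixing is assumed.

Hysteresis is an old remedy for noise. It is used in adaptive control [6], and slow sampling [7] and hybrid predictive control [8] are known to make stabilization robust to measurement errors. Two works are closest to our method. Mladenov et al. [9] impose a fictitious switching cost to enlarge advantages in latent-state models; their regret bound scales with the effective horizon. Barles and Jakobsen [10] use switching costs to analyze numerical schemes. They exploit the fact that a best mode stays outside its switching region under state perturbations proportional to the switching cost, and our Lemma 2 builds on the same observation. We are not aware of an earlier bound of the form (2) for general POMDPs.

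Our contributions are the following.

- We prove a bound for all thresholds, with concave moduli, state abstraction, and arbitrary estimators (Theorem 1). At threshold zero it implies both versions of [1, Theorem 2]. At a suitable positive threshold it replaces the sum of all $T$ errors by, roughly, the sum of the $2N$ largest.
- We prove matching lower bounds (Theorem 2). The constant in (2) is asymptotically exact, and (2) is false without hysteresis.
- For sampled, possibly degenerate diffusions, we obtain a gap of order $r^{1/3}$ uniformly in the sampling period (Theorem 3). In this setting (1) diverges as the period shrinks, and the policy of [1] can have a gap of order one under arbitrarily small errors.

Sec. II contains the model and the results, Sec. III the examples, and Sec. IV the proofs. Sec. V concludes.

*Notation.* All spaces are Polish, and all maps and kernels are Borel. We write $x^+=\max\{x,0\}$, $d_{\rm Was}$ for the Wasserstein-1 distance, and $\operatorname{Lip}(f)$ for the Lipschitz constant of $f$. A *modulus* is a concave non-decreasing function $\omega:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$, where $\omega(0)>0$ is allowed. A function $f$ *has modulus* $\omega$ if $|f(z)-f(z')|\le\omega(d(z,z'))$ for all $z,z'$.

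## II. System model and the main results

We use the model of [1]. At time $t\in\{1,\dots,T\}$ the state, observation, and action are $S_t\in\mathcal S$, $Y_t\in\mathcal Y$, and $A_t\in\mathcal A$. Given the past, $(S_{t+1},Y_{t+1})$ has law $P_t(\cdot\mid S_t,A_t)$. The costs $c_t(s,a)$ are bounded. A policy $\mu$ chooses $A_t$ from the history $H_t=(Y_{1:t},A_{1:t-1})$. Define

$$W^\mu_t(h_t)=\mathbb E^\mu\Bigl[\sum_{\tau=t}^Tc_\tau(S_\tau,A_\tau)\Bigm|h_t\Bigr],\qquad W_t(h_t)=\inf_\mu W_t^\mu(h_t),$$

$$\operatorname{Gap}(\mu)=\mathbb E[W_1^\mu(H_1)]-\inf_{\mu'}\mathbb E[W_1^{\mu'}(H_1)].$$

Conditioning on $h_t$ refers to a fixed version of the Bayes filter, which does not depend on the policy [2].

### A. Certainty equivalent policies

Let $\phi:\mathcal S\to\mathcal Z$ be a state abstraction with values in a metric space $(\mathcal Z,d)$; the identity map is allowed. Put $Z_t=\phi(S_t)$, and let $P_t^\phi(\cdot\mid s,a)$ be the law of $Z_{t+1}$ given $S_t=s$ and $A_t=a$. Fix kernels $\lambda^c(\cdot\mid z)$ and $\lambda^P(\cdot\mid z)$ concentrated on $\phi^{-1}(z)$. The abstract MDP $\tilde{\mathcal M}$ has cost and dynamics

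$$\tilde c_t(z,a)=\int c_t(s,a)\,\lambda^c(ds\mid z),\qquad \tilde P_t(\cdot\mid z,a)=\int P^\phi_t(\cdot\mid s,a)\,\lambda^P(ds\mid z).$$

Its optimal value functions are denoted by $V^0_t$.

We are given estimates $\hat Z_t=\mathcal E_t(H_t)\in\mathcal Z$. Their errors are

$$e_t=d(Z_t,\hat Z_t),\qquad \eta_t(h_t)=\mathbb E[e_t\mid h_t].$$

**Assumption 1.** Each $\eta_t(h_t)$ is finite, and there are moduli $F^c_t,F^P_t$ such that, for all $s,s',a$ and $x=d(\phi(s),\phi(s'))$,

$$|c_t(s,a)-c_t(s',a)|\le F_t^c(x),\qquad d_{\rm Was}\bigl(P^\phi_t(\cdot\mid s,a),P^\phi_t(\cdot\mid s',a)\bigr)\le F^P_t(x). \tag{3}$$

The certainty equivalent policy applies an optimal policy of $\tilde{\mathcal M}$ to $\hat Z_t$. Theorem 2 of [1] bounds its sub-optimality at time $t$ by $2\alpha_t$, where $\bar\eta_\tau=\sup_{h_\tau}\eta_\tau(h_\tau)$ and

$$\alpha_t=\sum_{\tau=t}^TF^c_\tau(\bar\eta_\tau)+\sum_{\tau=t}^{T-1}\bigl[F^P_\tau(\bar\eta_\tau)+\bar\eta_{\tau+1}\bigr]\operatorname{Lip}(V^0_{\tau+1}). \tag{4}$$

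The revised version replaces $\bar\eta_\tau$ by $\eta_\tau(H_\tau)$ and takes the conditional expectation of (4) under the worst choice of future actions.

### B. Certainty equivalent policies with hysteresis

Fix thresholds $k_2,\dots,k_T\ge0$ and put $k_1=0$. A *constant threshold* $k$ means $k_2=\dots=k_T=k$. Define, backwards in time,

$$\begin{aligned}U_t(z,a)&=\tilde c_t(z,a)+\int\Phi_{t+1}(z',a)\,\tilde P_t(dz'\mid z,a),\\ V_t(z)&=\min_{a}U_t(z,a),\\ \Phi_t(z,a)&=\min\{U_t(z,a),\,V_t(z)+2k_t\},\end{aligned}\tag{5}$$

where the integral is absent for $t=T$. This is the dynamic program of $\tilde{\mathcal M}$ with a charge $2k_t$ for changing the action at time $t$. Like the usual dynamic program, it needs one integral per state-action pair and time step. Note that

$$V_t=\min_a\Phi_t(\cdot,a),\qquad V_t\le\Phi_t(\cdot,a)\le V_t+2k_t. \tag{6}$$

**Assumption 2.** The minimum defining $V_t$ is attained by a measurable selector $\pi_t$, both for the given thresholds and for zero thresholds.

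This is the counterpart for (5) of the measurable selection assumption of [1]. It always holds when $\mathcal A$ is finite.

**Definition 1.** The *certainty equivalent policy with hysteresis* $\mu^k$ takes $A_1=\pi_1(\hat Z_1)$. At time $t\ge2$ it *holds*, that is, takes $A_t=A_{t-1}$, if

$$U_t(\hat Z_t,A_{t-1})<V_t(\hat Z_t)+k_t. \tag{7}$$

Otherwise it takes $A_t=\pi_t(\hat Z_t)$.

With zero thresholds, (7) is never satisfied, so $\mu^0$ is the policy of [1].

Our bound involves the *price of switching* $\Gamma_t=V_t-V_t^0$, which depends only on the MDP and the thresholds. Let $\nu$ be any history-dependent policy of $\tilde{\mathcal M}$ started from $z$ at time $t$, with expected cost $V^\nu_t(z)$. By (5), $\Phi_\tau(\cdot,a)\le U_\tau(\cdot,a')+2k_\tau\mathbf 1\{a'\ne a\}$. Starting from $V_t(z)\le U_t(z,A_t)$ and applying this inequality along $\nu$ gives

$$\Gamma_t(z)\le V_t^\nu(z)-V^0_t(z)+2\sum_{\tau=t+1}^Tk_\tau\,\mathbb P^\nu(A_\tau\ne A_{\tau-1}). \tag{8}$$

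Call moduli $\omega_2,\dots,\omega_T$ *admissible* if $V_t^0$ and every $\Phi_t(\cdot,a)$ have modulus $\omega_t$. Given such moduli, put

$$G_T=F_T^c,\qquad G_t=F^c_t+\omega_{t+1}\circ F^P_t,\qquad D_t(x)=G_t(x)-G_t(0)+\omega_t(x). \tag{9}$$

Admissibility is not an extra assumption: by Lemma 1, the recursive choice $\omega_t=G_t$ is admissible for all thresholds.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and the moduli $\omega_t$ are admissible. Let $R_\tau=(D_\tau(e_\tau)-k_\tau)^+$. Then, for every $t$ and $h_t$,*

$$W_t^{\mu^k}(h_t)-W_t(h_t)\le\Gamma_t(\mathcal E_t(h_t))+k_t+2G_t(\eta_t(h_t))+\sum_{\tau=t+1}^T\Bigl(2G_\tau(0)+\mathbb E^{\mu^k}[R_\tau\mid h_t]\Bigr). \tag{10}$$

*Moreover, if $k_\tau\ge D_\tau(\eta_\tau(h_\tau))$ for all $h_\tau$, then $R_\tau$ may be replaced by $\min\{R_\tau,\kappa_\tau\}$, where $\kappa_\tau=\sup_{z,a}[U_\tau(z,a)-\Phi_\tau(z,a)]$.*

Only the part of the error that exceeds the threshold accumulates over time. The terms $G_\tau(0)$ account for the abstraction and do not involve the estimator.

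### C. Consequences

We first check that Theorem 1 contains the earlier result.

**Corollary 1.** *Suppose the constants $\operatorname{Lip}(V^0_\tau)$ are finite. With zero thresholds and $\omega_\tau(x)=\operatorname{Lip}(V^0_\tau)\,x$, the right side of (10) is at most $2\alpha_t$, for either version of $\alpha_t$.*

*Proof.* Here $\Gamma_t=0$. Write $\eta_\tau=\eta_\tau(H_\tau)$. By Jensen's inequality and $G_\tau(0)\le G_\tau(\eta_\tau)$, the right side of (10) is at most

$$\mathbb E^{\mu^0}\Bigl[2\sum_{\tau\ge t}G_\tau(\eta_\tau)+\sum_{\tau>t}\omega_\tau(\eta_\tau)\Bigm|h_t\Bigr].$$

Regrouping (4) shows that either version of $\alpha_t$ is at least $\mathbb E^{\mu^0}[\sum_{\tau\ge t}G_\tau(\eta_\tau)+\sum_{\tau>t}\omega_\tau(\eta_\tau)\mid h_t]$. ∎

The main gain comes from positive thresholds.

**Corollary 2.** *Suppose $e_t\le r_t$ for all $t$. Take $\omega_t=G_t$ and $k_t=D_t(r_t)$ for $t\ge2$. Choose any optimal policy of $\tilde{\mathcal M}$ started from $\mathcal E_1(h_1)$, and let $p_t$ be the probability that it changes its action at time $t$. Then*

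$$W_1^{\mu^k}(h_1)-W_1(h_1)\le2G_1(r_1)+2\sum_{t=2}^T\bigl[G_t(0)+p_tD_t(r_t)\bigr]. \tag{11}$$

*Proof.* All $R_t$ vanish. Substitute (8) in (10). ∎

We call the model *Lipschitz with constant $L$* if $F^c_t(x)=L_t^cx$, $F_t^P(x)=L_t^Px$, and the numbers

$$L_T=L^c_T,\qquad L_t=L^c_t+L^P_tL_{t+1}$$

are at most $L$. These numbers are the standard upper bounds on $\operatorname{Lip}(V^0_t)$ [11]. The recursive moduli are then $\omega_t(x)=G_t(x)=L_tx$, and $D_t(x)=2L_tx$.

**Remark 1.** For a Lipschitz model, (11) reads

$$2L_1r_1+4\sum_{t=2}^Tp_tL_tr_t.$$

The bound $2\alpha_1$, evaluated with the same constants, is this expression with every $p_t$ replaced by $1$. In both results $L_t$ may itself depend on the horizon. It stays bounded when, for example, the $L_t^c$ are bounded and $\sup_tL^P_t<1$.

Say that $\tilde{\mathcal M}$ is *$(N,\varepsilon)$-switching*, with $0\le N\le T-1$, if from each initial state some history-dependent policy is $\varepsilon$-optimal and changes its action at most $N$ times in expectation. For given error distributions, define

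$$\operatorname{Top}(x)=\inf_{r\ge0}\Bigl\{xr+\sum_{t=2}^T\mathbb E(e_t-r)^+\Bigr\}.$$

Up to normalization, this is the variational formula for conditional value-at-risk [12]. For deterministic errors and an integer $x\le T-1$, it is the sum of the $x$ largest of $e_2,\dots,e_T$.

**Corollary 3.** *Let the model be Lipschitz with constant $L$ and $(N,\varepsilon)$-switching, and let Assumption 2 hold for all constant thresholds. For any $r\ge0$, the constant threshold $k=2Lr$ gives*

$$\operatorname{Gap}(\mu^k)\le\varepsilon+2L\Bigl[\mathbb Ee_1+2Nr+\sum_{t=2}^T\mathbb E^{\mu^k}(e_t-r)^+\Bigr]. \tag{12}$$

*In particular:*

*(a) If $e_t\le r$ for all $t$, then $\operatorname{Gap}(\mu^k)\le\varepsilon+2Lr(2N+1)$.*

*(b) If the law of each $e_t$ does not depend on the policy, then $\inf_k\operatorname{Gap}(\mu^k)\le\varepsilon+2L[\mathbb Ee_1+\operatorname{Top}(2N)]$.*

*(c) If $\mathbb P(e_t>x)\le2\exp(-x^2/\rho^2)$ for all $t,x$ under every policy, then $r=\rho\sqrt{\log(T/(N+1))}$ gives*

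$$\operatorname{Gap}(\mu^k)\le\varepsilon+4L\rho\,(N+1)\Bigl(2+\sqrt{\log\tfrac{T}{N+1}}\Bigr).$$

*Proof.* By (8), $\Gamma_1\le\varepsilon+4LrN$. Also $G_t(0)=0$ and $R_t\le2L(e_t-r)^+$. Averaging (10) over $H_1$ gives (12), from which (a) and (b) follow. For (c), integrating the tail gives $\mathbb E(e_t-u)^+\le2\rho\exp(-u^2/\rho^2)$ for $u\ge0$. Use this with $u=0$ for $t=1$ and with $u=r$ for $t\ge2$. ∎

**Remark 2.** For finite $\mathcal A$, one may apply these results with open-loop plans $\theta\in\mathcal A^T$ as actions, where $\theta$ acts as $\theta_t$ at time $t$. This changes neither (3) nor the optimal values, although it enlarges the dynamic program. Then $N$ counts only revisions of the plan.

### D. Optimality of the bounds

Call a policy *estimate-based* if $A_t$ is a possibly randomized function of $(\hat Z_{1:t},A_{1:t-1})$. It may be designed with full knowledge of the model. Every $\mu^k$ is estimate-based.

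**Theorem 2.** *Fix $L,r>0$, integers $T,m\ge2$, and $N\in(0,T-1]$. Each statement below holds for some Lipschitz model with constant $L$, finitely many actions, and $\phi$ the identity.*

*(a) The model is $(N,0)$-switching, $e_t=r$ for all $t$, and every estimate-based policy satisfies*

$$\operatorname{Gap}(\mu)\ge2Lr\Bigl[2N\Bigl(1-\frac N{T-1}\Bigr)+1-\frac1m\Bigr].$$

*(b) The model is $(N,0)$-switching, the errors $e_t$ have any prescribed finitely supported laws, and every estimate-based policy satisfies*

$$\operatorname{Gap}(\mu)\ge2L\Bigl(1-\frac1m\Bigr)\bigl[\mathbb Ee_1+\operatorname{Top}(N)\bigr].$$

*(c) The model is $(1,0)$-switching, the estimator is the conditional mean, $e_t=r$ for all $t$, and $\operatorname{Gap}(\mu^0)=LrT$.*

Letting $T,m\to\infty$ in (a) shows that the constant in (2) is exact. Since $\operatorname{Top}(2N)\le2\operatorname{Top}(N)$, part (b) shows that Corollary 3(b) is optimal within a factor of two as $m\to\infty$. In (c), hysteresis reduces the gap from $LrT$ to at most $6Lr$.

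## III. Illustrative examples

### A. Optimal stopping

*1) System model.* Let $X_t$ be a Markov process on $(\mathcal X,d_{\mathcal X})$ whose kernels are 1-Lipschitz in $d_{\rm Was}$, such as a random walk. Stopping at time $t$ costs $g_t(X_t)$, where $|g_t|\le B$ and $\operatorname{Lip}(g_t)\le K$. The state is $(x,i)$, where the flag $i\in\{0,1\}$ records whether the controller has stopped. Action $a\in\{0,1\}$ changes the flag to $\max\{i,a\}$ and costs $(1-i)\,a\,g_t(x)$. With the metric $d_{\mathcal X}(x,x')+(B/K)|i-i'|$, condition (3) holds with $F^c_t(x)=Kx$ and $F^P_t(x)=x$.

*2) Certainty equivalent policy.* The controller knows the flag and estimates $X_t$ within distance $r$. We use the constant threshold $k=3Kr$.

*3) Sub-optimality bound.* By backward induction, the functions in (5) vanish when $i=1$. When $i=0$ they are bounded by $B$ and $K$-Lipschitz in $x$. Hence $\omega_t(x)=Kx$ is admissible, with $G_t(x)\le2Kx$ and $D_t(x)\le3Kx$. The model is $(1,0)$-switching, so $\Gamma_1\le6Kr$ and Theorem 1 gives

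$$\operatorname{Gap}(\mu^k)\le10Kr$$

for every horizon. In contrast, $2\alpha_1\ge2KrT$ when $\bar\eta_t=r$. In this example $\mu^k$ is a variant of the classical rule that stops once stopping is nearly optimal [13].

### B. Controlled diffusions with fast sampling

*1) System model.* Let $\delta=1/n$ be the sampling period and $T=n+1$. Let $\mathcal S=\mathbb R^q$, let $\mathcal A$ be finite, and let

$$S_{t+1}=S_t+\Delta(S_t,A_t,\xi_t),\qquad\Delta(x,a,\xi)=\delta\,b(x,a)+\sqrt\delta\,\sigma(x,a)\,\xi.$$

The $\xi_t$ are i.i.d., independent of the past, with mean zero and identity covariance. The costs are $c_t(x,a)=\delta\,\ell(x,a)$ for $t\le n$ and $c_T(x,a)=g(x)$. The functions $b,\sigma,\ell,g$ are bounded by $M$ and $M$-Lipschitz in $x$, with the Frobenius norm used for $\sigma$. The matrix $\sigma$ may be singular. The observations and the estimator are arbitrary.

Below, $C$ denotes constants that depend only on $M$ and $q$. Expanding the square gives, for all $v,x,x',a$,

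$$\mathbb E|v+\Delta(x,a,\xi)-\Delta(x',a,\xi)|^2\le|v|^2+C\delta\bigl(|v|^2+|x-x'|^2\bigr). \tag{13}$$

Taking $v=x-x'$ shows that $L_t^P\le1+C\delta$. Hence the model is Lipschitz with a constant $L$ that depends only on $M$.

*2) Certainty equivalent policy.* We take $\phi$ to be the identity and use a constant threshold.

The threshold must be positive. To see this, take $q=1$, $\mathcal A=\{-1,1\}$, $b(x,a)=a$, $\sigma=\ell=0$, $g(x)=-\min\{|x|,3\}$, and $S_1=0$. Let $\hat Z_t=Y_t$, where $Y_t=-S_t$ if $|S_t|\le\delta$ and $Y_t=S_t$ otherwise. The error is at most $2\delta$.

Here $V^0_t(x)=-\min\{|x|+(T-t)\delta,3\}$, so for $t\le n$ the unique optimal action at $x=\pm\delta$ is the sign of $x$. Under $\mu^0$ the state therefore returns to $0$ whenever it reaches $\pm\delta$. A constant action has cost $-1$, so $\operatorname{Gap}(\mu^0)\ge1-\delta$. This kind of stalling is familiar in stabilization [7], [8].

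*3) Sub-optimality bound.* We need no assumption on the number of switches, because the price of switching can be bounded directly.

**Proposition 1.** *For every constant threshold $k$ and every $n$, we have $\Gamma_1\le Ck^{1/3}$.*

This is a discrete-time version, uniform in $n$, of [10, Theorem 2.3]. It is proved in the Appendix.

**Theorem 3.** *The following bounds hold for every sampling period.*

*(a) If $e_t\le r\le1$ for all $t$, then $k=2Lr$ gives $\operatorname{Gap}(\mu^k)\le Cr^{1/3}$.*

*(b) Suppose that $\sigma$ does not depend on the action, and only that $\bar\eta_t\le\eta$ for all $t$, where $0<\eta\le1$. Then $k=2L\eta^{3/4}$ gives $\operatorname{Gap}(\mu^k)\le C\eta^{1/4}$.*

*Proof.* In (a), all $R_t$ vanish. Theorem 1 and Proposition 1 give the bound $Ck^{1/3}+2Lr$.

In (b), $k\ge2L\eta$, so the last statement of Theorem 1 applies. Under the same noise, two actions lead to next states at distance at most $2M\delta$. By (6) and the Lipschitz continuity of $\Phi_{t+1}$,

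$$U_t(x,a)-V_t(x)\le2M\delta+2LM\delta+2k.$$

Since $U_t-\Phi_t=(U_t-V_t-2k)^+$, we get $\kappa_t\le C\delta$. Markov's inequality then gives

$$\mathbb E\min\{R_t,\kappa_t\}\le C\delta\,\mathbb P(e_t>\eta^{3/4})\le C\delta\,\eta^{1/4}.$$

Summing over $t$, the gap is at most $Ck^{1/3}+2L\eta+C\eta^{1/4}$. ∎

Part (b) uses the same error measure as [1], for which (4) is in general of order $\eta/\delta$. We do not claim that the exponents $1/3$ and $1/4$ are optimal.

## IV. Analysis

We use $\Phi_t(Z_t,A_{t-1})$, evaluated at the *true* abstract state, as a potential. The key step is to show that errors below the threshold cause no loss relative to this potential, whether the policy holds or switches.

### A. A cost decomposition

Define

$$Q_t(s,a)=c_t(s,a)+\int\Phi_{t+1}(z',a)\,P^\phi_t(dz'\mid s,a),$$

with $Q_T=c_T$. Let $Q^0_t$ and $U^0_t$ denote $Q_t$ and $U_t$ for zero thresholds.

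Under any policy $\mu$, the variables $Q_\tau(S_\tau,A_\tau)$ and $c_\tau(S_\tau,A_\tau)+\Phi_{\tau+1}(Z_{\tau+1},A_\tau)$ have the same expectation given $h_t$, for $t\le\tau<T$. Summing over $\tau$, as in the performance difference lemma [14], gives

$$W^\mu_t(h_t)=\mathbb E^\mu\Bigl[Q_t(S_t,A_t)+\sum_{\tau=t+1}^T\bigl(Q_\tau(S_\tau,A_\tau)-\Phi_\tau(Z_\tau,A_{\tau-1})\bigr)\Bigm|h_t\Bigr]. \tag{14}$$

### B. Key lemmas

**Lemma 1.** *For admissible moduli and all $t,s,z,a$,*

$$|Q_t(s,a)-U_t(z,a)|\le G_t\bigl(d(\phi(s),z)\bigr). \tag{15}$$

*The same inequality holds for $Q^0_t$ and $U^0_t$. Moreover, the recursive choice $\omega_t=G_t$ is admissible.*

*Proof.* Let $f$ be bounded with modulus $\omega$, and let $(Z,Z')$ be an optimal coupling of laws $\nu,\nu'$ [15, Theorem 4.1]. By Jensen's inequality,

$$\Bigl|\int f\,d\nu-\int f\,d\nu'\Bigr|\le\mathbb E\,\omega(d(Z,Z'))\le\omega\bigl(d_{\rm Was}(\nu,\nu')\bigr).$$

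Fix $a$ and put $J(s)=Q_t(s,a)-c_t(s,a)$, so that $J=0$ if $t=T$. For $t<T$, taking $f=\Phi_{t+1}(\cdot,a)$ and using (3) gives

$$|J(s)-J(s')|\le\omega_{t+1}\bigl(F^P_t(d(\phi(s),\phi(s')))\bigr).$$

By the definition of $\tilde{\mathcal M}$,

$$U_t(z,a)=\int c_t(s',a)\,\lambda^c(ds'\mid z)+\int J(s')\,\lambda^P(ds'\mid z).$$

Both kernels are concentrated on $\{\phi(s')=z\}$. Integrating the bounds on $c_t$ and $J$ over $s'$ proves (15). The proof for zero thresholds is the same, with $f=V^0_{t+1}$.

Integrating the same two bounds over both $s$ and $s'$ shows that $U_t(\cdot,a)$ and $U^0_t(\cdot,a)$ have modulus $G_t$. This step uses admissibility only at time $t+1$. Taking minima and adding constants preserve a common modulus, so $\Phi_t(\cdot,a)$ and $V^0_t$ also have modulus $G_t$. Since $G_t$ is concave and non-decreasing, backward induction proves the last claim. ∎

**Lemma 2.** *Fix $t\ge2$, a state $s$, an estimate $\hat z$, and a previous action $a$. Let $a'$ be the action chosen by $\mu^k$. Put $z=\phi(s)$, $e=d(z,\hat z)$, and*

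$$\Lambda=Q_t(s,a')-\Phi_t(z,a)-G_t(0).$$

*If the policy holds, then $\Lambda\le\min\{\kappa_t,(D_t(e)-k_t)^+\}$. Otherwise, $\Lambda\le D_t(e)-k_t$.*

*Proof.* By (6), $V_t$ has modulus $\omega_t$.

Suppose first that the policy holds, so $a'=a$. Applying (15) at $z$ gives

$$\Lambda\le U_t(z,a)-\Phi_t(z,a)\le\kappa_t.$$

If $\Phi_t(z,a)=U_t(z,a)$, this also gives $\Lambda\le0$. If not, then

$$\Phi_t(z,a)=V_t(z)+2k_t\ge V_t(\hat z)-\omega_t(e)+2k_t.$$

Applying (15) at $\hat z$ and then (7) gives

$$Q_t(s,a)\le U_t(\hat z,a)+G_t(e)\le V_t(\hat z)+k_t+G_t(e).$$

Subtracting yields $\Lambda\le D_t(e)-k_t$.

Suppose next that the policy does not hold. Then both terms in the minimum defining $\Phi_t(\hat z,a)$ are at least $V_t(\hat z)+k_t$. Hence

$$\Phi_t(z,a)\ge V_t(\hat z)+k_t-\omega_t(e).$$

Since $a'=\pi_t(\hat z)$, (15) gives $Q_t(s,a')\le V_t(\hat z)+G_t(e)$. Subtracting again yields $\Lambda\le D_t(e)-k_t$. ∎

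### C. Proof of Theorem 1

Write $\hat z_t=\mathcal E_t(h_t)$. We first bound the optimal value from below. For any actions, Lemma 1 gives

$$Q^0_t(S_t,A_t)\ge V^0_t(\hat z_t)-G_t(e_t),\qquad Q_\tau^0(S_\tau,A_\tau)\ge V^0_\tau(Z_\tau)-G_\tau(0).$$

Substitute these in (14) with zero thresholds, for which $\Phi_\tau(\cdot,a)=V^0_\tau$. Applying Jensen's inequality and taking the infimum over policies, we get

$$W_t(h_t)\ge V^0_t(\hat z_t)-G_t(\eta_t(h_t))-\sum_{\tau>t}G_\tau(0). \tag{16}$$

Under $\mu^k$ we have $U_t(\hat z_t,A_t)\le V_t(\hat z_t)+k_t$. By (15), $Q_t(S_t,A_t)\le V_t(\hat z_t)+k_t+G_t(e_t)$. By Lemma 2, the summand with index $\tau$ in (14) is at most $G_\tau(0)+R_\tau$. Therefore

$$W^{\mu^k}_t(h_t)\le V_t(\hat z_t)+k_t+G_t(\eta_t(h_t))+\sum_{\tau>t}\Bigl(G_\tau(0)+\mathbb E^{\mu^k}[R_\tau\mid h_t]\Bigr). \tag{17}$$

Subtracting (16) from (17) proves (10).

For the last statement, note that $H_\tau$ determines whether the policy holds at time $\tau$. When it holds, Lemma 2 bounds the summand by $G_\tau(0)+\min\{R_\tau,\kappa_\tau\}$. When it does not, Lemma 2 and the concavity of $D_\tau$ bound the conditional expectation of the summand given $H_\tau$ by

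$$G_\tau(0)+D_\tau(\eta_\tau(H_\tau))-k_\tau\le G_\tau(0).$$

Thus (17) holds with $\min\{R_\tau,\kappa_\tau\}$ in place of $R_\tau$. ∎

### D. Proof of Theorem 2

In all three constructions, the states are independent over time and unaffected by the actions. Hence $L^P_t=0$, and an MDP policy is optimal if it minimizes each per-step cost. In (a) and (b) we take $Y_t=S_t$ and a constant estimate $o$. An optimal MDP policy is then feasible in the POMDP, while the actions of an estimate-based policy are independent of the states.

*Part (a).* Let $\mathcal S=\{o,1,\dots,m\}$, with $d(o,i)=r$ and $d(i,j)=2r$ for $i\ne j$. Let $\mathcal A=\{1,\dots,m\}\cup\{b_2,\dots,b_T\}$ and $p=N/(T-1)$. The state $S_1$ is uniform on $\{1,\dots,m\}$. For $t\ge2$, $S_t=1$ with probability $p$ and $S_t=2$ otherwise.

For $i\in\{1,\dots,m\}$, put $\psi(i)=2Lr(p-\mathbf 1\{i=1\})$ and

$$c_1(i,a)=2Lr\,\mathbf 1\{a\ne i\},\qquad c_t(i,a)=\begin{cases}\psi(i),&a=b_t,\\-\psi(i),&a\ne b_t,\end{cases}\quad t\ge2.$$

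For fixed $t$ and $a$, the largest and smallest of these values differ by at most $2Lr$. Let $c_t(o,a)$ be their midpoint. The costs are then $L$-Lipschitz.

An optimal policy starts with an action in $\{1,\dots,m\}$, equal to $S_1$ unless the initial state is $o$. At each $t\ge2$ it moves to $b_t$ if $S_t=1$. Otherwise it keeps its previous action, which differs from $b_t$. It changes its action $p(T-1)=N$ times in expectation. In the POMDP its expected cost is

$$-\sum_{t\ge2}\mathbb E|\psi(S_t)|=-4LrN(1-p).$$

An estimate-based policy has expected cost at least $2Lr(1-1/m)$ at time $1$. Its expected cost is zero afterwards, because $\mathbb E\psi(S_t)=0$. This proves (a).

*Part (b).* Let $e_1,\dots,e_T$ be independent with the prescribed laws, and let $u$ attain the infimum defining $\operatorname{Top}(N)$. The one-sided derivatives at $u$ give

$$\sum_{t\ge2}\mathbb P(e_t>u)\le N,\qquad\text{and, if }u>0,\qquad\sum_{t\ge2}\mathbb P(e_t\ge u)\ge N.$$

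For $t\ge2$, define marks $B_t=1$ if $e_t>u$ and $B_t=0$ if $e_t<u$. On $\{e_t=u\}$, set $B_t=0$ if $u=0$. If $u>0$, randomize independently on this event so that $\sum_{t\ge2}\mathbb EB_t=N$. In both cases,

$$\sum_{t\ge2}\mathbb EB_t\le N,\qquad\sum_{t\ge2}\mathbb E[e_tB_t]=Nu+\sum_{t\ge2}\mathbb E(e_t-u)^+=\operatorname{Top}(N).$$

Put $B_1=1$, and let the $I_t$ be independent and uniform on $\mathcal A=\{1,\dots,m\}$. The state is $S_t=(e_t,B_t,I_t)$, where all triples with first coordinate zero are identified with the point $o$. Distinct states with first coordinates $e$ and $e'$ are at distance $e+e'$. This is a metric, and $d(S_t,o)=e_t$. The cost

$$c_t((e,\beta,i),a)=Le\beta\,\bigl(1-2\cdot\mathbf 1\{a=i\}\bigr)$$

has absolute value at most $Le$, so it is $L$-Lipschitz.

An optimal policy plays $I_t$ when $e_tB_t>0$ and otherwise keeps its action. The model is thus $(N,0)$-switching. With $\Sigma=\mathbb Ee_1+\operatorname{Top}(N)$, the optimal cost is $-L\Sigma$, while every estimate-based policy has cost $L(1-2/m)\Sigma$. This proves (b).

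*Part (c).* Let $\mathcal S=[-r,r]$, let $S_t$ be uniform on $\{-r,r\}$, and let the observations be constant. The conditional mean is $0$. Take $\mathcal A=\{0,1\}$ and

$$c_t(s,0)=-L|s|,\qquad c_t(s,1)=L|s|-Lr.$$

At $s=\pm r$, action $0$ is better by $Lr$, so the model is $(1,0)$-switching. At $s=0$, action $1$ is strictly better. Hence $\mu^0$ always plays $1$, and its gap is $LrT$. ∎

**Remark 3.** The threshold in (7) must be smaller than the charge in (5). Suppose that we used $2k$ in (7), which amounts to ordinary certainty equivalence for the MDP with switching costs. In the model of part (c), (6) gives $U_t(0,1)-U_t(0,0)\le2k-Lr$. Once this policy plays action $1$, it therefore postpones the switch forever and loses $Lr$ at every step, whatever the value of $k$.

## V. Conclusion

We extended the sub-optimality bound of [1] to certainty equivalent policies with hysteresis. These policies are computed from the fully observed model and use only the current estimate and the previous action. Their loss from estimation error scales with the number of action changes that a good state-feedback policy needs. Among estimate-based policies, the bound has the asymptotically optimal constant for bounded errors and is optimal within a factor of two for general error laws. For sampled diffusions it is uniform in the sampling period; we have not determined the best exponents in that setting.

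## References

[1] B. Bozkurt, A. Mahajan, A. Nayyar, and Y. Ouyang, "Sub-optimality bounds for certainty equivalent policies in partially observed systems," arXiv:2602.02814, 2026 (original and revised versions).

[2] K. J. Åström, "Optimal control of Markov processes with incomplete state information," *J. Math. Anal. Appl.*, vol. 10, 1965.

[3] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of Markov decision processes," *Math. Oper. Res.*, vol. 12, 1987.

[4] J. Subramanian, A. Sinha, R. Seraj, and A. Mahajan, "Approximate information state for approximate planning and reinforcement learning in partially observed systems," *J. Mach. Learn. Res.*, vol. 23, 2022.

[5] L. Maynard-Zhang, S. Choi, Y. Sattar, Y. Jedra, S. Dean, and M. Fazel, "Performance gaps between open-loop, certainty-equivalent, and optimal control under action-dependent observations," arXiv:2610.33412, 2026.

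[6] A. S. Morse, D. Q. Mayne, and G. C. Goodwin, "Applications of hysteresis switching in parameter adaptive control," *IEEE Trans. Autom. Control*, vol. 37, 1992.

[7] E. D. Sontag, "Clocks and insensitivity to small measurement errors," *ESAIM Control Optim. Calc. Var.*, vol. 4, 1999.

[8] S. E. Tuna, R. G. Sanfelice, M. J. Messina, and A. R. Teel, "Hybrid MPC: Open-minded but not easily swayed," in *Assessment and Future Directions of Nonlinear Model Predictive Control*, Springer, 2007.

[9] M. Mladenov, O. Meshi, J. Ooi, D. Schuurmans, and C. Boutilier, "Advantage amplification in slowly evolving latent-state environments," arXiv:1905.13559, 2019.

[10] G. Barles and E. R. Jakobsen, "Error bounds for monotone approximation schemes for parabolic Hamilton–Jacobi–Bellman equations," *Math. Comp.*, vol. 76, 2007; arXiv:math/0601636.

[11] K. Hinderer, "Lipschitz continuity of value functions in Markovian decision processes," *Math. Methods Oper. Res.*, vol. 62, 2005.

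[12] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *J. Risk*, vol. 2, 2000.

[13] A. N. Shiryaev, *Optimal Stopping Rules*, Springer, 1978.

[14] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," in *Proc. ICML*, 2002.

[15] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.

[16] N. V. Krylov, "On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients," *Probab. Theory Related Fields*, vol. 117, 2000.

## Appendix: Proof of Proposition 1

We adapt the proof of [10, Theorem 2.3] to discrete time. That proof combines Krylov's shaking of the coefficients [16] with an argument that its authors credit to P.-L. Lions.

The case $k=0$ is trivial. Using a constant action in (8) gives $\Gamma_1\le4M$, which covers $k>1$. So let $0<k\le1$ and put $\epsilon=k^{1/3}$. For $\rho\in\{0,\epsilon\}$, define

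$$(\mathcal T_\rho w)(x,a)=\inf_{a'\in\mathcal A,\ |y|\le\rho}\Bigl\{2k\mathbf 1\{a'\ne a\}+\delta\,\ell(x+y,a')+\mathbb E\,w\bigl(x+\Delta(x+y,a',\xi),a'\bigr)\Bigr\}.$$

By (13), these operators preserve the class of bounded functions that are Lipschitz in $x$. For $0\le j\le2n$, let $u_j=\mathcal T_0^jg$ and $w_j=\mathcal T_\epsilon^jg$. Then $u_j=\Phi_{T-j}$ for $j<n$, and for all $a,a'$,

$$V_1\le u_n(\cdot,a),\qquad|w_j(\cdot,a)-w_j(\cdot,a')|\le2k. \tag{18}$$

*1) Effect of shaking.* We claim that

$$|w_j(x,a)-u_j(x',a)|\le K_j\bigl(|x-x'|^2+\epsilon^2\bigr)^{1/2}, \tag{19}$$

where $K_0=M$ and $K_j=(1+C\delta)K_{j-1}+2M\delta$. This holds for $j=0$.

For the induction step, compare the expressions in the two infima for the same $a'$ and any $|y|\le\epsilon$. Put $\chi^2=|x-x'|^2+\epsilon^2$, so that $|x+y-x'|^2\le2\chi^2$. The running costs differ by at most $2M\delta\chi$. By the induction hypothesis, Jensen's inequality, and (13), the expectations differ by at most $K_{j-1}(1+C\delta)\chi$. This proves (19). Since $j\delta\le2$, we have $K_j\le C$.

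*2) Regularity in time.* Let $i\le n$. Under any policy, the expected distance between the initial state and the state after $i$ steps is at most $Mi\delta+M\sqrt{i\delta}$. Hence the $i$-step cost from $x$, without switching charges, is within $C\sqrt{i\delta}$ of $g(x)$. The charges are non-negative, and holding one action incurs none, so $\|u_i-g\|_\infty\le C\sqrt{i\delta}$. Since $\mathcal T_0$ is non-expansive in the supremum norm,

$$\|u_{j+i}-u_j\|_\infty\le C\sqrt{i\delta},\qquad 0\le j\le n. \tag{20}$$

*3) Smoothing.* Let $m=\lceil\epsilon^2/\delta\rceil\le n$. Let $\zeta$ be a smooth probability density supported in $\{|y|\le\epsilon\}$, with $\|\nabla\zeta\|_{L^1}\le C/\epsilon$ and $\|\nabla^2\zeta\|_{L^1}\le C/\epsilon^2$. For $0\le j\le n$, define

$$v_j(x,a)=\frac1m\sum_{i=0}^{m-1}\int w_{j+i}(x-y,a)\,\zeta(y)\,dy.$$

Since $(m-1)\delta\le\epsilon^2$, (19) and (20) give

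$$\|v_j-u_j\|_\infty\le C\epsilon. \tag{21}$$

In the infimum defining $w_{j+i}(x-y,a)$, choose the action $a$ and the shift $y$. Averaging over $i$ and $y$ gives, for $j\ge1$,

$$v_j(x,a)\le\delta\,\ell(x,a)+\mathbb E\,v_{j-1}\bigl(x+\Delta(x,a,\xi),a\bigr). \tag{22}$$

*4) Removing the dependence on the action.* Fix $a_0\in\mathcal A$. For any $a$, put $f_j=v_j(\cdot,a)-v_j(\cdot,a_0)$. By (18),

$$\|f_j-f_{j-1}\|_\infty\le\frac{4k}m\le\frac{4k\delta}{\epsilon^2},\qquad\|\nabla f_j\|_\infty\le\frac{Ck}\epsilon,\qquad\|\nabla^2f_j\|_\infty\le\frac{Ck}{\epsilon^2}.$$

Since $|\mathbb E\Delta|\le M\delta$ and $\mathbb E|\Delta|^2\le2M^2\delta$, Taylor's formula gives

$$\bigl|\mathbb Ef_{j-1}(x+\Delta(x,a,\xi))-f_j(x)\bigr|\le Ck\delta/\epsilon^2=C\epsilon\delta.$$

Combining this with (22) and minimizing over $a$, we obtain

$$v_j(x,a_0)\le\min_a\Bigl\{\delta\,\ell(x,a)+\mathbb E\,v_{j-1}\bigl(x+\Delta(x,a,\xi),a_0\bigr)\Bigr\}+C\epsilon\delta.$$

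The minimum is the Bellman operator without switching charges. By (21), $v_0(\cdot,a_0)\le g+C\epsilon$. Iterating $n=1/\delta$ times gives $v_n(\cdot,a_0)\le V^0_1+C\epsilon$. Finally, (18) and (21) yield

$$V_1\le u_n(\cdot,a_0)\le V_1^0+C\epsilon,$$

that is, $\Gamma_1\le Ck^{1/3}$. ∎
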